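# Fast Rates for Regularized Objectives without Linear Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sridharan, Shalev-Shwartz and Srebro considered $\lambda$-strongly convex objectives whose random part is a Lipschitz function of one linear form. They showed that the expected suboptimality of every parameter is at most $1+a$ times its empirical suboptimality, plus a remainder of order $1/(\lambda n)$. In Hilbert space, we extend this inequality to objectives containing an arbitrary convex $L$-Lipschitz loss. The additional remainder can be bounded from the expected loss alone. If the expected loss has curvature at most a small multiple of $a^2\lambda$ outside a $d$-dimensional subspace, the additional remainder is $O\big(\frac{L^2}{\lambda}\big(\frac{\log(2/\delta)}n+\frac{d^2}{n^2}\big)\big)$ for fixed $a$. If its subgradients lie in a symmetric convex set $K$, we determine the worst-case remainder up to constants, for every $K$, fixed $a\le 1$ and $e^{-n}\le\delta\le1/11$. The reverse inequality, which holds in the linear case, does not extend.

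## 1 Introduction

Let $W$ be a convex subset of a separable Hilbert space $X\ne\{0\}$ with unit ball $\mathbb B$. The task is to minimize over $W$ the function

$$F(w)=\mathbb E[f(w;\theta)],$$

given independent copies $\theta_1,\dots,\theta_n$ of $\theta$, where $n\ge2$. An optimization method only sees

$$\hat F(w)=\hat{\mathbb E}[f(w;\theta)]=\frac1n\sum_{i=1}^nf(w;\theta_i).$$

Let $w^*$ minimize $F$, and write $\Delta(w)=F(w)-F(w^*)$ and $\hat\Delta(w)=\hat F(w)-\hat F(w^*)$. We seek high-probability guarantees of the form

$$\Delta(w)\le(1+a)\hat\Delta(w)+\text{remainder}\qquad\text{for all }w\in W. \tag{1}$$

Such a guarantee converts optimization accuracy into statistical accuracy, whichever method produced $w$.

Sridharan, Shalev-Shwartz and Srebro (2008) proved (1) with a remainder of order $\log(1/\delta)/(a\lambda n)$. They assume that $F$ is $\lambda$-strongly convex and that the random part of $f$ is Lipschitz in a single linear form $\langle w,\Phi(\theta)\rangle$. The second assumption cannot simply be dropped, even for convex losses (Shalev-Shwartz et al., 2009). Later uniform guarantees replace it by other restrictions on the individual losses, such as finitely many linear forms (Wu et al., 2021) or a finite-dimensional domain (Carmon et al., 2024).

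We show that for convex Lipschitz losses the structural assumption, like strong convexity, is needed only in expectation. The individual losses may be nonsmooth in infinitely many directions, and two-sided uniform convergence may fail on every ball around $w^*$. Section 2 proves a general theorem, which contains inequality (1) of Sridharan et al. in Hilbert space. Section 3 bounds its remainder in terms of the expected loss and proves a matching lower bound. Section 4 derives oracle inequalities.

Throughout, $c$ and $C$ are positive absolute constants, logarithms are natural, and all losses are measurable and integrable in $\theta$.

## 2 Concentration of Strongly Convex Objectives

We use three conditions. The first allows an unstructured convex loss $h$ next to the linear part $\ell$.

**Condition 1.** $f(w;\theta)=\ell(w;\theta)+h(w;\theta)+N(w)$, where:

- $|\ell(w;\theta)-\ell(w';\theta)|\le|\langle w-w',\Phi(\theta)\rangle|$ on $W$, with $\|\Phi(\theta)\|\le B$;
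- $h(\cdot;\theta)$ is convex and $L$-Lipschitz on $X$;
- $\mathbb E[\ell(\cdot;\theta)]+N$ is convex on $W$.

The second condition follows from $\lambda$-strong convexity of $F$.

**Condition 2.** $\Delta(w)\ge\frac\lambda2\|w-w^*\|^2$ for all $w\in W$, with $\lambda>0$.

Let $H(w)=\mathbb E[h(w;\theta)]$. Every element of $\partial H(u)$ is the mean of a measurable selection $g(u;\theta)\in\partial h(u;\theta)$ (Strassen, 1965, Theorem 1, applied to directional derivatives). Fix such a selection for each $u\in X$, and define the gap between the loss and its tangent at $u$:

$$\beta(w,u;\theta)=h(w;\theta)-h(u;\theta)-\langle g(u;\theta),w-u\rangle\in[0,\,2L\|w-u\|].$$

Since $H$ is continuous, the sum rule gives some $v\in\partial H(w^*)$ such that $-v$ is a subgradient at $w^*$ of $\mathbb E\ell+N$ on $W$. We choose $g(w^*;\theta)$ to have mean $v$. Then

$$D(w):=\mathbb E[\beta(w,w^*;\theta)]\le\Delta(w)\qquad(w\in W). \tag{2}$$

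The third condition measures how well $h$ is approximated from below by finitely many tangents. For $R>0$ put

$$W_R=\{w\in W:\|w-w^*\|\le R\},\qquad r_j=2^{-j}LR,\qquad J=\lceil\tfrac12\log_2n\rceil,$$

and define

$$\Gamma(R)=\inf_{U_1,\dots,U_J}\Big\{\frac1n\sum_{j=1}^Jr_j\log|U_j|+\sup_{w\in W_R}\ \min_{u_1\in U_1,\dots,u_J\in U_J}\mathbb E\max_{1\le j\le J}\big[\beta(w,u_j;\theta)-r_j\big]_+\Big\}. \tag{3}$$

The infimum is over finite nonempty sets $U_j\subset X$. The approximation error in (3) is measured only under the distribution of $\theta$, never on the sample.

**Condition 3.** $\Gamma(R)\le\gamma R+\mu R^2$ for all $R>0$, where $\gamma,\mu\ge0$.

This always holds with $\gamma=2L$ and $\mu=0$. The $1/n$ rate corresponds to $\gamma=O(L/\sqrt n)$.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Suppose Conditions 1–3 hold, $a\in(0,1]$, $\mu\le c_0a^2\lambda$ and $\delta\in(0,1)$. Then with probability at least $1-\delta$, for all $w\in W$,*

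$$\Delta(w)\le(1+a)\hat\Delta(w)+\frac{CB^2\log(2/\delta)}{a\lambda n}+\frac{C}{a^3\lambda}\Big(\gamma^2+\frac{L^2\log(2/\delta)}n\Big).$$

For $h=0$ we may take $L=\gamma=\mu=0$, which recovers the bound of Sridharan et al. Their linear structure also implies Condition 3 for a convex loss, with $\gamma=O(L/\sqrt n)$; see Section 2.2. We do not claim that the factor $a^{-3}$ is optimal.

### 2.1 Proof of Theorem 1

Translate so that $w^*=0$, and let $\hat D(w)=\hat{\mathbb E}[\beta(w,0;\theta)]$. Then

$$\Delta(w)-\hat\Delta(w)=(\mathbb E-\hat{\mathbb E})\big[\ell(w;\theta)-\ell(0;\theta)+\langle g(0;\theta),w\rangle\big]+D(w)-\hat D(w). \tag{4}$$

The idea of separating the tangent at $w^*$ from a nonnegative gap is taken from Carmon et al. (2024). The first term of (4) is handled by standard tools.

**Lemma 2.** *For $R>0$ and $x\ge1$, with probability at least $1-2e^{-x}$, the first term of (4) is at most $4(B+L)R\sqrt{x/n}$ for all $w\in W_R$.*

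*Proof.* The function $\ell(w;\theta)-\ell(0;\theta)$ is a 1-Lipschitz function of $\langle w,\Phi(\theta)\rangle$. Let $s_1,\dots,s_n$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{w\in W_R}(\mathbb E-\hat{\mathbb E})[\ell(w;\theta)-\ell(0;\theta)]\le\frac{2R}n\,\mathbb E\Big\|\sum_is_i\Phi(\theta_i)\Big\|\le\frac{2BR}{\sqrt n}.$$

Changing one observation changes the supremum by at most $2BR/n$. By McDiarmid's inequality, it exceeds its mean by more than $BR\sqrt{2x/n}$ with probability at most $e^{-x}$. The same argument applies to $\langle g(0;\theta),w\rangle$, with $L$ in place of $B$. ∎

The next lemma is the main step. A net of tangents need not approximate $h$ on the sample. However, the tangents always lie below $h$, and they are affine, so a Gaussian perturbation of $w$ changes them by a dimension-free amount. We combine this with truncated chaining, in the spirit of Ossiander (1987), and with PAC-Bayesian perturbation and chaining arguments (Langford and Shawe-Taylor, 2002; Audibert and Bousquet, 2007).

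**Lemma 3.** *For $R>0$, $x\ge1$ and $\eta\in(0,1)$, with probability at least $1-e^{-x}$, for all $w\in W_R$,*

$$D(w)-\hat D(w)\le\eta D(w)+\frac C\eta\Big(\Gamma(R)+LR\sqrt{x/n}\Big).$$

*Proof.* Since $D\le2LR$ on $W_R$ and $\hat D\ge0$, we may assume $L>0$ and $x\le n$.

It suffices to prove the claim on $W_R\cap V$ for each finite-dimensional subspace $V$. Indeed, let $V$ increase through the spans of the initial segments of a dense sequence in $W_R$. The corresponding events decrease, and both sides of the inequality are continuous in $w$.

Fix sets $U_j$ that attain (3) up to $LR/\sqrt n$. Note that $\sqrt n\le2^J\le2\sqrt n$.

*Step 1: bounded increments.* The function

$$A(y,u;\theta)=\beta(y,0;\theta)-\beta(y,u;\theta)$$

is affine in $y$, and its gradient $g(u;\theta)-g(0;\theta)$ has norm at most $2L$. For a parameter $\xi=(u_j,y_j)_{j\le J}$ with $u_j\in U_j$ and $y_j\in V$, define

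$$M_0=0,\qquad M_j=\max\{M_{j-1},\,A(y_j,u_j;\theta)-r_j\},\qquad Z_j=\min\{M_j-M_{j-1},\,6r_j\}.$$

Thus $Z_j\in[0,6r_j]$, and it depends only on $\theta$ and the first $j$ pairs of $\xi$.

Define $\sigma_j$ by $2L\sigma_j=r_j2^{-(J-j)/4}$. Under the prior $\pi$, all coordinates of $\xi$ are independent, $u_j$ is uniform on $U_j$, and $y_j\sim\mathcal N(0,\sigma_j^2I_V)$.

For $w\in W_R\cap V$, let $\pi_w$ fix $(u_j)$ at a minimizing choice in (3) and draw $y_j\sim\mathcal N(w,\sigma_j^2I_V)$ independently. On the first $j$ pairs, the relative entropy of $\pi_w$ with respect to $\pi$ is at most $\sum_{i\le j}k_i$, where $k_i=\log|U_i|+R^2/(2\sigma_i^2)$. Also,

$$\sum_{j=1}^Jr_j\frac{R^2}{2\sigma_j^2}=2LR\sum_{j=1}^J2^{(J+j)/2}\le14LR\sqrt n. \tag{5}$$

*Step 2: the increments nearly sum to $\beta(w,0;\theta)$.* Fix $w$ and draw $\xi$ from $\pi_w$. Put

$$\zeta_j=A(y_j,u_j;\theta)-A(w,u_j;\theta),\qquad \rho=\sum_j[|\zeta_j|-r_j]_+,\qquad b=\max_j[\beta(w,u_j;\theta)-r_j]_+.$$

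For each $\theta$, the variable $\zeta_j$ is a centered Gaussian with standard deviation at most $2L\sigma_j$. Therefore

$$\mathbb E_{\pi_w}\rho\le\sum_j\frac{\mathbb E_{\pi_w}\zeta_j^8}{r_j^7}\le105\sum_jr_j4^{-(J-j)}\le210\,r_J. \tag{6}$$

Write $\beta_0=\beta(w,0;\theta)$. Since $A(y_j,u_j;\theta)=\beta_0-\beta(w,u_j;\theta)+\zeta_j$, we have

$$\beta_0-b-\rho-3r_j\le A(y_j,u_j;\theta)-r_j\le\beta_0+\rho.$$

The upper bound gives $\sum_jZ_j\le M_J\le\beta_0+\rho$.

For the other direction, let $Y=[\beta_0-b-\rho]_+$ and $M_j'=\min\{M_j,Y\}$. Then $Y-3r_j\le M_j'\le Y$ for $1\le j\le J$. This also holds for $j=0$, because $Y\le2LR=2r_0$. Hence $M_j'-M_{j-1}'$ is at most $3r_{j-1}=6r_j$. It is also at most $M_j-M_{j-1}$, so it is at most $Z_j$. Summing over $j$ gives

$$\beta_0-b-\rho-3r_J\le\sum_{j=1}^JZ_j\le\beta_0+\rho. \tag{7}$$

In particular, the approximation error $b$ is paid once, not once per level.

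*Step 3: lower deviations.* Let $t_j=\eta/(3r_j)$. For fixed $\xi$, the inequalities $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $Z_j^2\le6r_jZ_j$ give

$$\mathbb Ee^{-t_jZ_j}\le e^{-t_j(1-\eta)\mathbb EZ_j}.$$

So $\mathbb E_\pi\exp\big(nt_j[(1-\eta)\mathbb EZ_j-\hat{\mathbb E}Z_j]\big)$ has mean at most 1 over the sample. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$ it is at most $e^{x+j}$ for every $j$.

On this event, apply the inequality $\mathbb E_{\pi'}\varphi\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^\varphi$ to the first $j$ pairs. For all $w$ and $j$,

$$\mathbb E_{\pi_w}\big[(1-\eta)\mathbb EZ_j-\hat{\mathbb E}Z_j\big]\le\frac{3r_j}{\eta n}\Big(\sum_{i\le j}k_i+x+j\Big).$$

We sum over $j$, using $\sum_{j\ge i}r_j\le2r_i$ and (5)–(7):

$$(1-\eta)D(w)-\hat D(w)\le\mathbb Eb+423r_J+\frac3{\eta n}\Big(2\sum_jr_j\log|U_j|+28LR\sqrt n+LR(x+2)\Big).$$

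The claim follows from the choice of the $U_j$, together with $r_J\le LR/\sqrt n$ and $1\le x\le n$. ∎

It remains to peel over the radius, as in Bartlett et al. (2005) and Sridharan et al. (2008).

*Proof of Theorem 1, concluded.* Set $\eta=a/4$. By (2), (4) and the two lemmas, there is an absolute constant $C_1$ such that, with probability at least $1-3e^{-x}$, on $W_R$,

$$\Delta-\hat\Delta\le\eta\Delta+\frac{C_1}\eta(\gamma R+\mu R^2)+C_1\Big(B+\frac L\eta\Big)R\sqrt{\frac xn}. \tag{8}$$

Take $c_0=1/(256C_1)$, so that $C_1\mu/\eta\le\eta\lambda/16$. Define

$$G=\frac{C_1\gamma}\eta+C_1\Big(B+\frac L\eta\Big)\sqrt{\frac{\log(6/\delta)}n},\qquad R_k=2^k\,\frac{16G}{\eta\lambda},\qquad x_k=(k+1)\log\frac6\delta.$$

If $G=0$ then $\Delta=\hat\Delta$, so assume $G>0$. Since $\sum_{k\ge0}3e^{-x_k}\le\delta$, inequality (8) holds for all pairs $(R_k,x_k)$ with probability at least $1-\delta$. Using $\sqrt{k+1}\le2^k$, we get on $W_{R_k}$

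$$\Delta-\hat\Delta\le\eta\Delta+\frac{\eta\lambda R_k^2}{16}+2^kGR_k=\eta\Delta+\frac{\eta\lambda R_k^2}8.$$

Given $w$, take the least $k\ge 0$ with $w\in W_{R_k}$. If $k\ge1$, Condition 2 gives $\lambda R_k^2/8\le\Delta(w)$. If $k=0$, the last term equals $32G^2/(\eta\lambda)$. In both cases

$$0\le(1-a/2)\Delta(w)\le\hat\Delta(w)+\frac{32G^2}{\eta\lambda}.$$

Multiply by $1+a$ and use $(1+a)(1-a/2)\ge1$. ∎

### 2.2 Linear Structure Implies Condition 3

**Lemma 4.** *Suppose $|h(w;\theta)-h(w';\theta)|\le\|w-w'\|_\theta$ on $X$, for seminorms $\|\cdot\|_\theta$. Suppose that for some $S>0$ and each integer $1\le m\le n$, the ball $\mathbb B$ has an $(S/\sqrt m)$-net of at most $e^m$ points in the seminorm $(\mathbb E\|\cdot\|_\theta^4)^{1/4}$. Then Condition 3 holds with $\gamma=CS/\sqrt n+L/n$ and $\mu=0$.*

*Proof.* We have $\beta(w,u;\theta)\le2\|w-u\|_\theta$. Move the nets to $w^*+R\mathbb B$ and put $t=SR/\sqrt n$.

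For all levels with $r_j<t$, use the same point of the net with $m=n$. Together these levels contribute at most $2t$ to each term of (3).

For $r_j\ge t$, use $m=\lceil n(t/r_j)^{4/3}\rceil$. This level contributes at most $t(t/r_j)^{1/3}+r_j/n$ to the first term, and at most $\mathbb E\beta^4/r_j^3\le16t(t/r_j)^{1/3}$ to the second. These bounds sum geometrically. ∎

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) states that, for a seminorm $p$ on Euclidean space and a standard Gaussian vector $\mathsf g$, an $\epsilon$-separated subset of the unit ball has at most $\exp(C(\mathbb Ep(\mathsf g))^2/\epsilon^2)$ points. Let $\|v\|_\theta=\max_{i\le k}|\langle v,\Phi_i(\theta)\rangle|$ with $\|\Phi_i(\theta)\|\le L$. Applying the inequality in each finite-dimensional subspace gives $S=CL\sqrt{\log(2k)}$. The case $k=1$ is the linear structure of Sridharan et al.

## 3 A 1/n Rate from the Expected Loss Alone

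We now verify Condition 3 using only $L$ and the second differences of $H$.

**Lemma 5.** *Let $Q\subset X$ be finite and let $\mathcal Z\subset X$ satisfy $\mathbb B\subset Q+\mathcal Z+\frac12\mathbb B$. Then*

$$\Gamma(R)\le\frac{4LR\log|Q|}n+\sup_{w\in W_R,\ z\in\mathcal Z}\big[H(w+4Rz)-2H(w)+H(w-4Rz)\big].$$

*Proof.* Fix $w\in W_R$ and let $v_0=(w-w^*)/R$. Write successively $v_i=q_i+z_i+\frac12v_{i+1}$, with $q_i\in Q$, $z_i\in\mathcal Z$ and $v_{i+1}\in\mathbb B$. Set

$$u_j=w^*+R\sum_{i=0}^{j+1}2^{-i}q_i,\qquad p_j=R\sum_{i=0}^{j+1}2^{-i}z_i.$$

Then $\|w-p_j-u_j\|\le2^{-j-2}R$. The point $u_j$ ranges over a set $U_j$ of size at most $|Q|^{j+2}$. Since $\sum_{j\ge1}2^{-j}(j+2)=4$, this gives the first term of the bound.

For the second term, suppress $\theta$. The subgradient inequality at $u_j$, followed by Lipschitz continuity, gives

$$\begin{aligned}
\beta(w,u_j)&\le h(w)-2h(u_j)+h(2u_j-w)\\
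&\le r_j+h(w)-2h(w-p_j)+h(w-2p_j)\\
&=r_j+\beta(w-2p_j,w)-2\beta(w-p_j,w).
\end{aligned}$$

The function $\beta(\cdot,w)$ is convex and nonnegative, and it vanishes at $w$. Hence, for every $j$,

$$\beta(w,u_j)-r_j\le\beta(w-2p_j,w)\le\sum_{i\ge0}2^{-i-1}\beta(w-4Rz_i,w).$$

The right side does not depend on $j$. Finally,

$$\mathbb E\beta(w-4Rz,w)\le\mathbb E\big[\beta(w-4Rz,w)+\beta(w+4Rz,w)\big]=H(w+4Rz)-2H(w)+H(w-4Rz).\qquad∎$$

Suppose first that $H$ has little curvature outside a subspace $E$ of dimension $d$:

$$H(w+z)-2H(w)+H(w-z)\le\tfrac{c_0}{16}a^2\lambda\|z\|^2\qquad(w\in W,\ z\perp E). \tag{9}$$

Take for $Q$ a $\frac12$-net of $\mathbb B\cap E$ with at most $5^d$ points, and take $\mathcal Z=\mathbb B\cap E^\perp$. Lemma 5 gives Condition 3 with $\gamma=7Ld/n$ and $\mu=c_0a^2\lambda$. Theorem 1 then yields the following.

**Theorem 6.** *Let $a\in(0,1]$ and $\delta\in(0,1)$. Under Conditions 1 and 2 and (9), with probability at least $1-\delta$, for all $w\in W$,*

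$$\Delta(w)\le(1+a)\hat\Delta(w)+\frac{CB^2\log(2/\delta)}{a\lambda n}+\frac{CL^2}{a^3\lambda}\Big(\frac{\log(2/\delta)}n+\frac{d^2}{n^2}\Big).$$

The rate is thus $1/n$ as long as $d=O(\sqrt n)$. For example, suppose $H$ is twice differentiable and $\nabla^2H\preceq T$ everywhere, for a fixed positive trace-class operator $T$. Then (9) holds with $d\le C\operatorname{tr}T/(a^2\lambda)$, by taking the leading eigenvectors of $T$. No smoothness of the individual losses is required.

Next, suppose we know a set containing the subgradients of $H$. Let $L>0$, let $K\subset L\mathbb B$ be nonempty, closed, convex and symmetric, and put $\|v\|_K=\sup_{z\in K}\langle z,v\rangle$. Assume

$$|H(w)-H(w')|\le\|w-w'\|_K\qquad(w,w'\in X). \tag{10}$$

Let $m(\epsilon)\in[0,\infty]$ be the logarithm of the largest number of points of $K\cap\epsilon\mathbb B$ whose pairwise distances exceed $\epsilon/4$. This is a local entropy in the sense of Le Cam (1973). With $\sup\emptyset=0$, define

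$$\epsilon_n(K)=\sup\{\epsilon\in(0,L]:\ m(\epsilon)\ge n\epsilon/L\}.$$

**Theorem 7.** *For $K$ as above, $\lambda>0$ and $\delta\in(0,1)$, put*

$$\mathcal R=\frac1\lambda\Big(\epsilon_n(K)^2+\frac{L^2\log(2/\delta)}n\Big).$$

*(i) Suppose Conditions 1 and 2 hold with $\ell=0$, that (10) holds, and that $a\in(0,1]$. With probability at least $1-\delta$, every $w\in W$ satisfies $\Delta(w)\le(1+a)\hat\Delta(w)+Ca^{-3}\mathcal R$.*

*(ii) Let $e^{-n}\le\delta\le1/11$. There is a problem of this kind, with $W=X$ and $N(w)=\frac\lambda2\|w\|^2$, for which the following has probability greater than $\delta$: some $w$ satisfies $\Delta(w)\ge(1+a)\hat\Delta(w)+c\mathcal R$ for all $a\in(0,1]$.*

*Proof of (i).* Write $\epsilon_n=\epsilon_n(K)$. If $\epsilon_n=L$, apply Theorem 1 with $\gamma=2L$. Otherwise fix $\epsilon\in(\epsilon_n,L]$, so that $m(\epsilon)<n\epsilon/L$. The set $K'=\mathbb B\cap\epsilon^{-1}K$ then has a $\frac14$-net $P\subset K'$ with $\log|P|\le m(\epsilon)$.

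We use the classical perceptron argument. Start from $v\in\mathbb B$. While some $p\in P$ has inner product greater than $\frac14$ with the current vector, subtract $p/4$ from it. Each step lowers the squared norm by more than $\frac1{16}$, so there are at most 16 steps.

Thus $v=q+v'$, where $q$ lies in a fixed set $Q$ with $\log|Q|\le16(m(\epsilon)+1)$. Moreover $\|v'\|\le1$, so

$$\sup_{p\in K'}\langle p,v'\rangle\le\tfrac14+\tfrac14=\tfrac12.$$

The support function of the intersection $K'$ is the infimal convolution

$$\sup_{p\in K'}\langle p,v'\rangle=\min_{y+z=v'}\big(\|y\|+\|z\|_K/\epsilon\big).$$

Indeed, the two sides are continuous seminorms that dominate the same linear functionals, and the minimum is attained by convexity and coercivity in $y$.

Therefore $\mathbb B\subset Q+\mathcal Z+\frac12\mathbb B$ with $\mathcal Z=\{z:\|z\|_K\le\epsilon/2\}$. By Lemma 5 and (10),

$$\Gamma(R)\le R\Big(\frac{64L(m(\epsilon)+1)}n+4\epsilon\Big)\le R\Big(68\epsilon+\frac{64L}n\Big).$$

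Let $\epsilon$ decrease to $\epsilon_n$ and apply Theorem 1 with $\mu=0$. ∎

*Proof of (ii).* It suffices to give one example for each term of $\mathcal R$.

*The confidence term.* Let $h(w;\theta)=L\theta\langle v,w\rangle$, where $v$ is a unit vector and $\theta$ is a random sign. Then $H=0$. Let $\bar\theta$ be the sample mean. At $w=-L\bar\theta v/\lambda$ we have

$$\Delta(w)=-\hat\Delta(w)=\frac{L^2\bar\theta^2}{2\lambda}.$$

Split the sample into $k=\lfloor\log_{11}(1/\delta)\rfloor$ blocks, each of size at least $n/(2k)$. By symmetry and the Paley–Zygmund inequality, a sum of $s$ signs is at least $\sqrt s/2$ with probability at least $3/32>1/11$. This happens in every block with probability greater than $\delta$, and then $\bar\theta^2\ge k/(8n)$.

*The entropy term.* We adapt the construction of Feldman (2016) to a local packing of $K$. If $\epsilon_n\le16L/n$, the first example suffices. Otherwise choose $\epsilon\in[\epsilon_n/2,L]$ with $m(\epsilon)\ge n\epsilon/L\ge8$. Take a finite set of at least $e^{n\epsilon/L}$ points in $K\cap\epsilon\mathbb B$ with pairwise distances above $\epsilon/4$.

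Divide $[0,\epsilon^2]$ into 64 equal intervals. One of them, say $[\rho,\rho+\epsilon^2/64]$, contains the squared norms of a subset $P$ of at least $e^{n\epsilon/L}/64$ of these points. We have $\rho\ne0$, because two points of norm at most $\epsilon/8$ are within $\epsilon/4$ of each other. So $b=\rho-\epsilon^2/64\ge0$, and for distinct $z,z'\in P$,

$$\langle z,z'\rangle\le b,\qquad\|z\|^2\ge b+\epsilon^2/64. \tag{11}$$

Let $\theta=(\chi,\alpha)$, where $\chi$ is Bernoulli with mean $\epsilon/(16L)$ and $\alpha$ is an independent uniformly random subset of $P$. With $t=1/(2048\lambda)$ and $\max\emptyset=0$, define

$$h(w;\theta)=\chi\,\frac L\epsilon\,\max_{z\in\alpha}\,[\langle z,w\rangle-tb]_+.$$

This loss is convex and $L$-Lipschitz, its mean satisfies (10), and $w^*=0$. For $z\in P$, (11) shows that $h(tz;\theta)=0$ unless $\chi=1$ and $z\in\alpha$. It also shows that $H(tz)\ge t\epsilon^2/2048$.

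By Markov's inequality, with probability at least $3/4$ at most $n\epsilon/(4L)$ observations have $\chi=1$. Condition on such values of the $\chi_i$. Each $z\in P$ is absent from all the corresponding sets $\alpha$ with probability at least $e^{-n\epsilon/(4L)}$, independently over $z$. So some $z$ is absent, except with probability at most $\exp(-e^6/64)<0.01$. For this $z$,

$$\Delta(tz)-(1+a)\hat\Delta(tz)=H(tz)-\frac{a\lambda}2t^2\|z\|^2\ge\frac{t\epsilon^2}{2048}-\frac{\lambda t^2\epsilon^2}2=\frac{\epsilon^2}{2^{23}\lambda}.$$

This happens with probability greater than $1/2$. ∎

For fixed $a$ and $\delta$, Theorem 7 says that the $1/n$ rate holds for all problems satisfying (10) exactly when $\epsilon_n(K)=O(L/\sqrt n)$. Volume estimates give two examples.

- If $K$ is the ball of radius $L$ in a $d$-dimensional subspace, then $m(\epsilon)\asymp d$ and $\epsilon_n\asymp L\min\{1,d/n\}$. Here (10) implies (9), so the term $d^2/n^2$ in Theorem 6 is necessary for $d\le n$.
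- If $K$ is an ellipsoid with semi-axes $Li^{-s}$, $i\ge1$, then $m(\epsilon)\asymp(L/\epsilon)^{1/s}$, with constants depending on $s>0$. The optimal remainder is of order $\frac{L^2}\lambda\max\{n^{-1},n^{-2s/(s+1)}\}$, so the fast rate holds exactly when $s\ge1$.

**Two limitations.** Sridharan et al. also bound $\hat\Delta$ by $(1+a)\Delta$ plus a remainder. That inequality fails in our setting.

On $X=\ell_2$, take $N(w)=\frac\lambda2\|w\|^2$ and $h(w;\theta)=L(\sum_i\theta^{(i)}w_i^2)^{1/2}$, with independent Bernoulli$(1/n)$ coordinates $\theta^{(i)}$ and $n\ge4$. Then (10) holds with $K=(L/\sqrt n)\mathbb B$, for which $\epsilon_n\le8L/\sqrt n$. Yet almost surely some coordinate $i$ equals 1 in every observation. At $w=te_i$ with $t>0$,

$$\hat\Delta(w)-2\Delta(w)=tL(1-2/n)-\lambda t^2/2,$$

whose maximum over $t$ is at least $L^2/(8\lambda)$. In this example $\sup_{W_R}|\Delta-\hat\Delta|\ge LR/2$ for every $R$, so Theorem 7 cannot follow from a two-sided deviation bound.

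Convexity of $h$ is also needed. In the same example, replace $h$ by $-h$ and add $H$ to $N$, so that $F(w)=\frac\lambda2\|w\|^2$. At $w=Le_i/\lambda$ we get $\hat\Delta(w)<0$ and $\Delta(w)=L^2/(2\lambda)$.

## 4 Oracle Inequalities for Approximate Minimizers

Take $W=X$ and $f(w;\theta)=h(w;\theta)+\frac\lambda2\|w\|^2$, with $h$ convex and $L$-Lipschitz. Conditions 1 and 2 then hold. Let $\tilde w$ be any point with $\hat F(\tilde w)\le\min\hat F+\epsilon_{\rm opt}$, and let $w_o\ne0$ be a fixed comparison point.

We have $H(\tilde w)\le F(\tilde w)\le F(w_o)+\Delta(\tilde w)$ and $\hat\Delta(\tilde w)\le\epsilon_{\rm opt}$. If Condition 3 holds with $\mu\le c_0\lambda$, Theorem 1 with $a=1$ gives, with probability at least $1-\delta$,

$$H(\tilde w)\le H(w_o)+2\epsilon_{\rm opt}+\frac\lambda2\|w_o\|^2+\frac C\lambda\Big(\gamma^2+\frac{L^2\log(2/\delta)}n\Big). \tag{12}$$

Under (10), put $\kappa=\epsilon_n(K)+L\sqrt{\log(2/\delta)/n}$ and choose $\lambda=\kappa/\|w_o\|$. Then

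$$H(\tilde w)\le H(w_o)+2\epsilon_{\rm opt}+C\kappa\|w_o\|.$$

If instead $\nabla^2H\preceq T$ with $\operatorname{tr}T=\tau<\infty$, we may take $\gamma=CL\tau/(\lambda n)$ in (12). The choice

$$\lambda=\frac1{\sqrt n}\max\Big\{\frac{L\sqrt{\log(2/\delta)}}{\|w_o\|},\ \sqrt{\frac{L\tau}{\|w_o\|}}\Big\}$$

yields

$$H(\tilde w)\le H(w_o)+2\epsilon_{\rm opt}+C\,\frac{L\|w_o\|\sqrt{\log(2/\delta)}+\sqrt{L\tau\|w_o\|^3}}{\sqrt n}. \tag{13}$$

We can compare (13) with what stability provides. For exact minimizers of strongly convex Lipschitz losses, Klochkov and Zhivotovskiy (2021) obtained the fast rate up to a factor $\log n$, with no structural assumption. Nguyen-Cung and Nguyen (2026) removed that factor. In their bound, optimization error contributes $L\sqrt{2\epsilon_{\rm opt}/\lambda}$. With $\lambda\asymp n^{-1/2}$, an excess loss of order $n^{-1/2}$ therefore calls for $\epsilon_{\rm opt}=O(n^{-3/2})$. Under our assumption on $H$, inequality (13) needs only $\epsilon_{\rm opt}=O(n^{-1/2})$. Some assumption is unavoidable, as the lower bounds of Burla and Livni (2026) for approximate minimizers show.

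The closest uniform result is that of Carmon et al. (2024). They show that $\tilde O(d/\epsilon+1/\epsilon^2)$ observations suffice for all approximate minimizers of convex Lipschitz losses on the unit ball of $\mathbb R^d$. The term $d^2/n^2$ in Theorem 6 is the strongly convex counterpart of their $d/\epsilon$. Their proof covers the whole domain, so their $d$ is the ambient dimension. Here the domain may be infinite-dimensional, and $d$ counts only the directions in which the expected loss has appreciable curvature.

## References

- J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
- P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.
- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024. arXiv:2311.05398.
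- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.
- Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*, 2021.
- J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 1987.
- A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*, 1986.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
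- K. Sridharan, S. Shalev-Shwartz and N. Srebro. Fast rates for regularized objectives. *NIPS*, 2008.
- V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.
- L. Wu, A. Ledent, Y. Lei and M. Kloft. Fine-grained generalization analysis of vector-valued learning. *AAAI*, 2021.
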